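# Tight depth–bandwidth exponents for first-order motif grammars in single-query attention

Claude

*Autonomous unpublished manuscript*

## Abstract

ARGMINN (Tseng et al., 2024) is an interpretable architecture for regulatory genomics in which a memory stream repeatedly queries a fixed list of motif activations. It is known to recognize every first-order configuration of motifs, but that result does not bound its size. We determine the cost of every first-order rule about the *order* of motif instances. We assume exact motif calls and slightly noisy attention outputs, and we measure *bandwidth*, the number of bits that attention returns. For each such grammar $K$ and each fixed number $L$ of attention layers, the optimal bandwidth at length $\ell$ is $\ell^{\alpha(K,L)}$ up to polylogarithmic factors. The exponent is a computable rational number, given by covering linear programs. For every $L\ge2$, the exponents that occur are exactly $1$ and *all rational numbers in* $[0,1/L]$. The upper bound uses heads that each attend to essentially one position. The lower bound holds for arbitrary softmax heads, and for two-variable grammars it holds on average.

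## 1 Introduction

The activity of a regulatory DNA sequence depends on which transcription-factor motifs it contains and on how they are arranged. A model that is meant to expose this arrangement must first be able to compute with it. ARGMINN (Tseng et al., 2024) finds motifs with convolutional filters and passes the activations to a *syntax builder*. There, each attention head asks a single query derived from a memory stream, and tokens never attend to one another. This makes the attention scores readable. It also forces everything that the model learns about a sequence through one narrow channel.

Theorem 1 of Tseng et al. shows that, at a fixed length, the architecture can still express any first-order rule. Their proof puts the rule in disjunctive normal form, then spends one head on each term and one layer on each conjunct. It leaves open how far this construction can be improved. Given a rule and a number of layers, how much must attention read as the sequence grows?

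We answer this question for every first-order rule about motif order. One might expect $L$ layers to act as an $L$-stage search, so that the only exponents are $0$, $1/L$ and $1$. The answer is richer. For example, one explicit grammar needs $\ell^{2/5}$ bits at two layers, because the fractional edge cover number of a triangle is $3/2$.

In Section 3, we define the model and attach linear programs to each grammar. In Section 4, we state our results, including: **1)** matching upper and lower bounds for every grammar at every fixed depth; **2)** the exact set of exponents that occur at each depth; and **3)** the same classification for bounded-round multiparty communication. Appendix A contains the proofs.

## 2 Related Work

The syntax builder is related to memory networks (Sukhbaatar et al., 2015) and to the Perceiver (Jaegle et al., 2021). Simulating attention by a communication protocol is a standard route to lower bounds for particular tasks (Sanford et al., 2023; Peng et al., 2024; Chen et al., 2024), and we use it too. Other work identifies the classes of languages that restricted transformers recognize (Yang et al., 2024; Nowak et al., 2026), or counts heads in a single layer (Rajaraman et al., 2026). These results do not give the growth exponent for each language at each depth.

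The closest classification is due to Raymond et al. (1998) and Tesson and Thérien (2005). With two players and unlimited interaction, every regular language has constant, logarithmic or linear deterministic communication complexity. Among first-order languages, the linear ones are those that cannot be defined with two variables. Our linear lower bound for these languages is theirs, transferred to attention. Our contribution concerns the two-variable languages, which all have at most logarithmic complexity in their model.

Our main lower bound uses pointer jumping in a tree, with players whose views overlap. We adapt the induction of Viola and Wigderson (2009), which alternates between fixing messages and running a protocol on many subtrees. We need it for arbitrary views, unequal arities and simultaneous rounds, with a threshold that matches an algorithm. Fractional covers also govern the cost of parallel join computation (Beame et al., 2017), although we use no result from that setting.

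## 3 Architecture and Grammars

### 3.1 Module 1: Motif Scanners

Fix a finite set $\Sigma$ of motifs. We assume that the scanner calls motifs exactly. Its output is a sequence $y\in(\Sigma\cup\{\square\})^\ell$, where $\square$ denotes background. The activation $A_p\in\{0,1\}^\Sigma$ is the one-hot encoding of $y_p$, and is zero on background.

A *grammar* is a language $K\subseteq\Sigma^*$. The label of $y$ is $1$ if deleting all blanks leaves a word of $K$, and is $0$ otherwise. The grammar is *first-order* if it is defined by a first-order sentence that uses the order $<$ and the predicates "this instance is motif $a$". It is *two-variable* if two reusable variable names suffice. These rules can refer to order and to intervening motifs, but not to distances in base pairs.

### 3.2 Module 2: Syntax Builder

The token at position $p$ is $[A_p\Vert P_p]$, where the fixed positional encoding $P_p$ is arbitrary. There are $L$ layers, each with at least one head. In layer $t$, a head with its own weight matrices computes

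$$s_p=\langle W_Qm_{t-1},\,W_K[A_p\Vert P_p]\rangle,\qquad o=\sum_p\operatorname{softmax}(s)_p\,W_V[A_p\Vert P_p].$$

The memory starts as a vector of ones and is updated by $m_t=m_{t-1}+\mathrm{MLP}_t(\text{head outputs of layer }t)$. The prediction is the sign of a linear function of $m_L$. This is Equation 3 of Tseng et al., with the softmax used in their proof. We allow ReLU MLPs of any size and depth, and we allow keys and values to have different dimensions.

With exact real arithmetic, one head can encode all of $y$, so precision must be counted. A network has an integer *precision* $b\ge\log_2\ell$. In every run, scores and value coordinates are at most $2^b$ in absolute value. Each coordinate of each head output receives independent noise, uniform on $[-2^{-b},2^{-b}]$.

If $D$ is the number of value coordinates summed over all heads and layers, the **bandwidth** is $B=bD$.

### 3.3 Templates and Their Linear Programs

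A **template** for $K$ consists of alphabets $H_1,\dots,H_r\subseteq\Sigma$ with $r\ge1$, words $u_0,\dots,u_r,v_0,\dots,v_r$, a letter $x$, and a bit $\beta$. For all $f_j,g_j\in H_j^*$ and $\xi\in\{0,1\}$, we require

$$u_0\,f_1\,u_1\cdots f_r\,u_r\;x^{\xi}\;v_r\,g_r\cdots v_1\,g_1\,v_0\in K\iff \xi=\beta. \tag{1}$$

Thus one instance of $x$ decides the label, whatever decoys fill the $r$ nested *zones* around it.

The letter occurrences in $u_d$ and $v_d$ are *markers of depth* $d$. The displayed $x$ is a marker of depth $r$. The *levels* are the zones $1,\dots,r$, together with a level $r+1$ that represents $\xi$.

A marker $\mu$ with letter $a_\mu$ and depth $d$ *sees* zone $j$ if $j\le d$ and $a_\mu\notin H_j$. The marker $x$, and no other, also sees level $r+1$. Let $S_\mu$ be the set of levels that $\mu$ sees.

A **schedule** is a map $\tau:[r+1]\to[L+1]$ with $\tau(r+1)=L+1$. For $j\in S_\mu$, put

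$$I(\mu,j)=\{i<j:\ i\notin S_\mu,\ \tau(i)\ge\tau(j)-1\}.$$

For these $i$, the condition $i\notin S_\mu$ is equivalent to $a_\mu\in H_i$. A template and a schedule define the linear program

$$\min\sum_{i=1}^r\lambda_i\quad\text{subject to}\quad\lambda\ge0,\qquad\sum_{i\in I(\mu,j)}\lambda_i\ge1\ \text{ whenever }j\in S_\mu\text{ and }\tau(j)\ge2. \tag{2}$$

Informally, zone $i$ has $B^{\lambda_i}$ compartments, and $\tau(i)$ is the first layer allowed to discover which of them contains $x$. Each constraint says that $\mu$ has too many decoy copies to reveal level $j$ one layer early.

Let $\rho(K,L)$ be the infimum of (2) over all templates and schedules. It is $\infty$ if no program is feasible. Define

$$\alpha(K,L)=\begin{cases}1/\rho(K,L)&\text{if $K$ is two-variable,}\\ 1&\text{otherwise.}\end{cases}$$

## 4 Theoretical results

All implicit constants depend only on $K$ and $L$.

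**Theorem 1.** *Let $K$ be a first-order grammar and let $L\ge1$. Then $\alpha=\alpha(K,L)$ is a rational number, computable from $L$ and an automaton for $K$. For all sufficiently large $\ell$:*

*(a) Some $L$-layer network of bandwidth $\ell^{\alpha}(\log\ell)^{O(1)}$ is correct on every input, for every value of the noise. Each head puts weight above $0.98$ on one position. The network has $(\ell^\alpha\log\ell)^{O(1)}$ weights, not counting the fixed positional encodings.*

*(b) Every $L$-layer network that is correct with probability at least $2/3$ on each input has bandwidth $\Omega(\ell^\alpha)$.*

*(c) If $K$ is two-variable and $\alpha>0$, there is a distribution with balanced labels on which every $L$-layer network of bandwidth $B$ has accuracy at most $\frac12+O\big(\sqrt{B/\ell^{\alpha}}\big)$.*

The same exponent therefore governs exact recognition by sharply focused heads and, in case (c), any constant advantage obtained by diffuse heads.

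**Corollary 1.1.** *Fix a first-order grammar $K$, a number of rounds $L$, and a sufficiently large constant number of players. Partition the positions among the players in the worst way. In each round, all players broadcast simultaneously. The label can be computed deterministically with $\ell^{\alpha}(\log\ell)^{O(1)}$ bits in total. If $\alpha>0$, bounded-error randomized protocols need $\Omega(\ell^\alpha)$ bits.*

The next theorem shows that no finite list of exponents could have replaced the linear programs.

**Theorem 2.** *As $K$ ranges over first-order grammars on finite alphabets, the set of values of $\alpha(K,L)$ is $\{0,1\}$ for $L=1$, and is*

$$\{1\}\cup\big(\mathbb Q\cap[0,1/L]\big)\qquad\text{for every }L\ge2.$$

*Each two-variable grammar has $\alpha(K,L)\le1/L$, and has $\alpha(K,L)=0$ once $L$ is large enough.*

The examples come from hypergraphs. Let $n\ge2$, let $E_1,\dots,E_s$ be sets whose union is $\{a_1,\dots,a_n\}$, and let $c,\#_j,\#_j'$ be new letters. Consider

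$$K_{\mathcal E}=E_1^*\#_1\cdots E_s^*\#_s\;\;c^*\,a_1a_2\cdots a_n\,c^*\;\;\#_s'E_s^*\cdots\#_1'E_1^*. \tag{3}$$

This grammar asks for an uninterrupted cluster inside nested flanks of prescribed motif content. We show that $\alpha(K_{\mathcal E},2)=1/(1+\rho^*)$. Here $\rho^*$ is the fractional edge cover number: the least total weight on the sets $E_j$ that gives each $a_i$ weight at least $1$. The triangle gives $\alpha=2/5$.

The two halves of Theorem 1 meet as follows. A feasible solution of (2) lays out a tree of decoys, in which each marker knows the pointers only at the levels that it sees. We prove that the resulting game cannot be solved ahead of schedule. Conversely, the binary address of any position that affects the label gives rise to a template of bounded size. A greedy search recovers this address in $L$ layers, unless the lengths of its blocks form a feasible solution of (2).

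## 5 Discussion

Theorem 1 settles, up to polylogarithmic factors in bandwidth, how far the expressivity construction of Tseng et al. can be improved for order grammars. Readable attention costs little in this setting. The optimal exponent is reached by heads whose scores exceed the $0.9$ threshold that those authors use to call motif instances.

The lower bounds do not depend on the details of ARGMINN. They remain true if scores and values are arbitrary measurable functions of the memory, the position and the motif at that position, and if the memory update and readout are arbitrary measurable functions. They therefore also cover architectures with many latent queries.

Our results concern representation, and we do not show that training finds the networks. The hard distributions are synthetic, the constants can be large, and we claim no efficient algorithm for computing $\alpha$. Grammars with base-pair spacing or modular counting lie outside the classification.

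## A Supplementary Proofs

### A.1 Preliminaries

Let $h:\Sigma^*\to\mathcal M$ be the syntactic morphism of $K$. Choose $\omega\ge1$ so that every $\omega$-th power in $\mathcal M$ is idempotent. A *monomial of degree $k$* is a language $C_0^*a_1C_1^*\cdots a_kC_k^*$, where the $C_i\subseteq\Sigma$ may be empty. It is *unambiguous* if each of its words has only one such factorization. We use three published facts.

**F1** (Schützenberger, 1965; McNaughton and Papert, 1971). $K$ is first-order if and only if $\mathcal M$ is finite and $g^{\omega+1}=g^\omega$ for all $g\in\mathcal M$.

**F2** (Schützenberger, 1976; Thérien and Wilke, 1998; see Diekert et al., 2008, and Kufleitner and Weil, 2012). The following are equivalent for a language:

- it is two-variable;
- it is a finite disjoint union of unambiguous monomials;
- it is recognized by a finite monoid satisfying $(uv)^\omega u(uv)^\omega=(uv)^\omega$;
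- its syntactic monoid is finite and satisfies this identity.

**F3** (Kalyanasundaram and Schnitger, 1992; Razborov, 1992). Two players need $\Omega(n)$ bits to decide, with any fixed error below $1/2$, whether two subsets of $[n]$ intersect. This holds even if the sets are promised to share at most one element.

**Lemma 1.** *In a template, every level is seen by some marker. If $\lambda$ is feasible for (2), then for each $t\in[L]$ the zones with $\tau=t$ have total weight at least $1$. Hence $r\ge L$ and $\rho(K,L)\ge L$.*

*Proof.* Level $r+1$ is seen by $x$. Suppose that no marker sees zone $j$. Then $x$ and the words $u=u_j\cdots u_r$ and $v=v_r\cdots v_j$ lie in $H_j^*$. Leave all other zones empty. The choices $(f_j,\xi,g_j)=(\text{empty},1,uv)$ and $(uxv,0,\text{empty})$ produce the same word, which contradicts (1).

Now let $j$ be the first level with $\tau(j)\ge t+1$, and let $\mu$ see $j$. Every $i\in I(\mu,j)$ has $\tau(i)=t$, and these zones have total weight at least $1$. ∎

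### A.2 Proof of Theorem 1: Lower Bounds

**From networks to protocols**

If $D>\ell$, the lower bounds are trivial. We therefore assume that $D\le\ell$.

**Lemma 2.** *Partition the positions among $\nu$ players. An $L$-layer network of bandwidth $B$ can be simulated by $L$ rounds of simultaneous broadcasts, using public randomness and $O(\nu B)$ bits. On each input, the output distributions differ by at most $1/\ell$ in total variation.*

*Proof.* Everyone tracks the memory. For each head, player $i$ computes $Z_i=\sum e^{s_p}$ over her positions, and the mean $\bar v_i$ of her values under the weights $e^{s_p}/Z_i$. She broadcasts $\ln Z_i$ and the coordinates of $\bar v_i$ to within $\eta=2^{-4b-3}$. These numbers have magnitude at most $2^{b+1}$, so each costs $O(b)$ bits. She clips them if the simulation has left the possible runs of the network.

The head output is $\sum_iZ_i\bar v_i/\sum_iZ_i$. Everyone recovers each coordinate with error at most $\eta+(e^{2\eta}-1)2^b\le2^{-3b}$, and then adds public noise. This error shifts the uniform noise by at most $2^{-2b}$ in total variation. Coupling the runs layer by layer gives total error at most $D2^{-2b}\le1/\ell$. ∎

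**A pointer game**

Consider a tree in which each node at depth $j-1$ has $n_j$ children, for $j\in[r]$. For $j\le r$, the table $\pi_j$ assigns to every node at depth $j-1$ one of its children. The table $\pi_{r+1}$ assigns a bit to every leaf. The *true path* follows the pointers from the root, and the answer is the bit at its end.

Player $\mu$ knows the tables $\pi_j$ with $j\in S_\mu$. The players broadcast fixed-length messages in $L$ simultaneous rounds. A referee, who sees the messages and all of $\pi_1,\dots,\pi_r$, then guesses the answer.

**Lemma 3.** *Let $\tau$ be a schedule. Suppose that $\prod_{i\in I(\mu,j)}n_i\ge V$ whenever $j\in S_\mu$ and $\tau(j)\ge2$. On uniformly random tables, a public-coin protocol with $B'$ bits in total succeeds with probability at most $\frac12+O_r(\sqrt{B'/V})$.*

*Proof.* Let the success probability be $\frac12+\gamma$ with $\gamma>0$. Let $w_{\mu,t}$ be the length of the message $(\mu,t)$ sent by $\mu$ in round $t$. Put $\varepsilon=32^{-r}/4$ and $N_1=1/\varepsilon$.

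*Amplification.* Publicly permute the children of each node at random, and add a random mask to the leaf bits. Every fixed input becomes uniform. Each player can transform her own tables, and the referee can remove the mask at the true leaf. A majority vote over $k=O_r(\gamma^{-2})$ parallel repetitions therefore has error at most $\varepsilon/2$.

Run this protocol on $N_1$ independent trees and fix the coins. We obtain a deterministic protocol that answers all $N_1$ trees correctly with probability at least $1/2$.

It suffices to refute the inequality

$$8^rkB'\le\varepsilon V. \tag{4}$$

Assume (4). For $j=1,\dots,r+1$, we construct a deterministic protocol for $N_j$ independent trees that have only the levels $j,\dots,r+1$. With $\varepsilon_j=32^{j-1}\varepsilon$, it will satisfy:

1. $N_j\ge N_1\,8^{-(j-1)}\,n_1\cdots n_{j-1}$.
2. All answers are correct with probability at least $2^{-\varepsilon_jN_j}$.
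3. Message $(\mu,t)$ has length at most $N_1kw_{\mu,t}\prod n_i$, where the product is over those $i<j$ for which $i\in S_\mu$ or $\tau(i)<t$.

The amplified protocol is the case $j=1$. Suppose that we have the protocol for $j$.

*Fixing early messages.* Consider the messages $(\mu,t)$ with $j\in S_\mu$ and $t<\tau(j)$. Every $i\in I(\mu,j)$ has $i\notin S_\mu$ and $\tau(i)\ge t$, so it is absent from the product in property 3. By property 1 and (4), these messages have total length at most

$$N_1kB'\,n_1\cdots n_{j-1}/V\le 8^rkB'N_j/V\le\varepsilon N_j.$$

Choose the joint value of these messages that is most likely to occur together with success. Hard-wire this value and stop sending them. The protocol is unchanged on inputs that produced that value. It therefore succeeds with probability at least $2^{-\theta N_j}$, where $\theta=2\varepsilon_j\le1/2$.

If $j=r+1$, then $\tau(j)=L+1$, so no player who sees the bits still speaks. The success probability is then $2^{-N_j}$, which is the desired contradiction.

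*Descending one level.* Let $j\le r$. No player who sees level $j$ now speaks before round $\tau(j)$. By induction on rounds, the messages before that round do not depend on $\pi_j$. Consequently,

$$\text{message }(\mu,t)\text{ does not depend on }\pi_j\text{ if }j\notin S_\mu\text{ and }t\le\tau(j). \tag{5}$$

Put $n=n_j$, and let $M=nN_j$ be the number of children of the roots. Draw the lower tables once, and draw $n$ independent copies of the root table $\pi_j$. By Jensen's inequality, all $n$ runs succeed with probability at least $2^{-\theta M}$.

Call a child *covered* if some copy points to it. Fix a set $Q$ of at most $M/8$ children, of which $q_g$ lie under root $g$. By the AM–GM inequality, all pointers fall in $Q$ with probability

$$\prod_g(q_g/n)^n\le(|Q|/M)^M\le8^{-M}.$$

A union bound shows that at most $M/8$ children are covered with probability at most $4^{-M}$. Property 1 gives $\theta M\ge1$, and so

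$$2^{-\theta M}-4^{-M}\ge2^{-2\theta M}.$$

We can therefore fix the $n$ copies so that they cover $N_{j+1}>M/8$ children and all runs succeed with probability at least

$$2^{-2\theta M}\ge2^{-16\theta N_{j+1}}=2^{-\varepsilon_{j+1}N_{j+1}}.$$

By averaging, we can also fix the tables below the uncovered children without reducing this probability.

The new protocol takes the covered children as its roots and performs the $n$ runs in parallel. If all runs succeed, it answers every new tree correctly. The messages in (5) are sent once, and all others are sent $n$ times. This proves properties 1–3 for $j+1$.

Thus (4) is false, and $\gamma=O_r(\sqrt{B'/V})$. ∎

**Embedding the game in a sequence**

Take a template with $\nu$ markers, a schedule, and a feasible $\lambda$ of total weight $\rho'$. For large $\ell$, set

$$V=\big(\ell/(\nu2^r)\big)^{1/\rho'},\qquad n_i=\lceil V^{\lambda_i}\rceil.$$

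The constraints of (2) give the hypothesis of Lemma 3.

Lay out the tree recursively. A node at depth $d$ receives $|u_d|$ positions, then the layouts of its children in order, then $|v_d|$ positions. At a leaf, one position for $x$ takes the place of the children. This uses at most $\nu\prod_i n_i\le\ell$ positions. Pad with blanks, which belong to an arbitrary player.

Each marker $\mu$ is a player, who owns the position for $\mu$ at every node of its depth. She writes $a_\mu$ there if the path to that node follows the pointers in all zones of $S_\mu$. The player $x$ also requires the bit at that leaf to be $1$. All other positions are blank. Each player can fill her positions from the tables she knows.

Every marker on the true path is written, except that $x$ is written only when the answer is $1$. Any other written copy of $\mu$ first leaves the true path in some zone $j\notin S_\mu$. Hence $a_\mu\in H_j$. This copy lies below, or at, a sibling of the true node at depth $j$, so it falls in the place of $f_j$ or $g_j$.

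The resulting word has the form (1), with $\xi$ equal to the answer. Uniform tables thus give a distribution with balanced labels. By Lemmas 2 and 3, every network has

$$\text{accuracy}\le\tfrac12+O\big(\sqrt{B/\ell^{1/\rho'}}\big). \tag{6}$$

Here the constant may depend on the template and on $\lambda$. Section A.3 shows that a finite $\rho(K,L)$ is attained when $K$ is two-variable. Then (6) proves (c), and also (b) for two-variable grammars. Part (b) is trivial when $\alpha=0$.

**Grammars that are not two-variable**

We include a short form of the reduction of Raymond et al. and Tesson and Thérien. By F2, there are words $u,v$ for which $w=(uv)^\omega$ and $e=h(w)$ satisfy $g:=e\,h(u)\,e\ne e$. Write $w=uu'$ and put $g'=e\,h(u')\,e$.

We have $gg'\ne e$. Otherwise $g^\omega g'^\omega=e$, and F1 would give $g=g^{\omega+1}g'^\omega=g^\omega g'^\omega=e$.

For $\sigma,\sigma'\in\{0,1\}^n$, consider the word

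$$w\prod_{i=1}^n\big(u^{\sigma_i}\,w^{\sigma'_i}\,u'^{\,\sigma_i}\,w\big).$$

Its image is $e$ if the two sets are disjoint, and is $gg'$ if they share exactly one element. Since $h$ is syntactic, some fixed prefix and suffix give these cases different labels. Reserve positions for each factor, and leave them blank when the factor is absent. With $n=\Theta(\ell)$, Lemma 2 and F3 prove (b).

### A.3 Proof of Theorem 1: Upper Bound

Let $K$ be two-variable. By F2, each class $h^{-1}(g)$ is a finite union of monomials. Fix such decompositions, and let $\kappa$ bound the degrees. Let $\mathcal T$ be the finite set of templates with at most $2\kappa+1$ zones and at most $2\kappa+1$ markers. Let $\rho_0$ be the least value of (2) over $\mathcal T$ and all schedules. Put

$$\Lambda=\lceil\log_2\ell\rceil,\qquad W=2^{1+\Lambda/\rho_0}=O(\ell^{1/\rho_0}).$$

**Sensitive positions have templates**

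Write positions as $\Lambda$-bit strings, with the most significant bit first. A position $q\ne p$ *splits* from $p$ at the first bit where they differ. An *$a$-position* is a position holding the letter $a$. A nonblank position is *sensitive* if blanking it changes the label.

**Lemma 4.** *Let $p$ be sensitive in $y$. There is a template in $\mathcal T$ with $x=y_p$, and a factorization*

$$p=z_1c_1z_2\cdots c_{r-1}z_r$$

*into single bits $c_j$ and possibly empty blocks $z_j$, with the following properties.*

*(i) For each marker $\mu$ of depth $d\ge1$, some $a_\mu$-position agrees with $p$ through block $d$.*

*(ii) If $a\notin H_j$, the $a$-positions that split from $p$ within block $j$ all lie on the same side of $p$.*

*Proof.* Let $u$ and $v$ be the words to the left and right of $p$. Choose monomials $U\ni u$ and $U'\ni v$ from the decompositions of their classes, and fix factorizations of $u$ and $v$ in them. The positions matched to the unstarred letters are *anchors*. There are at most $2\kappa$ of them.

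Let $c_1,\dots,c_{r-1}$ be the bits of $p$ at which anchors split. Let $u_j$ and $v_j$ be spelled by the left and right anchors that split at $c_j$. Take $u_0,v_0,u_r,v_r$ to be empty. Property (i) follows, with $p$ itself serving for $x$.

As a position approaches $p$ from either side, the index of its splitting bit never decreases. The left positions that split within block $j$ therefore come after the anchors of $u_1\cdots u_{j-1}$ and before the remaining left anchors. Their letters belong to the starred alphabet $C_j$ of $U$ at that place. Define $C_j'$ from $U'$ in the same way, and put $H_j=C_j\cap C_j'$. Property (ii) follows.

For all $f_j,g_j\in H_j^*$, the words on the two sides of $x^\xi$ in (1) lie in $U$ and $U'$. They therefore have images $h(u)$ and $h(v)$. Exactly one of $uxv$ and $uv$ is in $K$, so (1) holds. ∎

A *shape* consists of a template in $\mathcal T$, the block lengths, the bits $c_j$, and a direction for each pair of a zone and a letter. There are $O(\Lambda^{2\kappa})$ shapes.

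Given a shape and a letter $a$, order the positions lexicographically. Within block $j$, use the order $0<1$ or $1<0$, according to the direction for $(j,a)$. Use $0<1$ at the bits $c_j$.

By Lemma 4, every sensitive $p$ has a *matching* shape. This shape has the template and factorization of the lemma, and its directions are chosen using (ii) so that

$$\text{if }a\notin H_j,\text{ every }a\text{-position that splits from }p\text{ within block }j\text{ comes after }p. \tag{7}$$

**A greedy schedule finishes in $L$ layers**

Fix a shape and put $n_j=2^{|z_j|}$. Let $R_0=\emptyset$. For $t\in[L]$ and $j\in S_\mu$, define

$$F_t(\mu,j)=\{i<j:\ i\notin S_\mu\cup R_{t-1}\}.$$

Call $(\mu,j)$ *cheap at time $t$* if $\prod_{i\in F_t(\mu,j)}n_i<W$. Obtain $R_t$ from $R_{t-1}$ by adding every level that belongs to a cheap pair. These sets depend only on the shape.

We claim that $r+1\in R_L$. Suppose not. Let $\tau(j)$ be the first $t$ with $j\in R_t$, or $L+1$ if there is none. This is a schedule.

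If $j\in S_\mu$ and $\tau(j)\ge2$, then $(\mu,j)$ is not cheap at time $t=\tau(j)-1$. For this $t$ we have $F_t(\mu,j)=I(\mu,j)$. Hence $\lambda_i=\log_Wn_i$ is feasible for (2). Its total weight is at most $\Lambda/\log_2W<\rho_0$, which is a contradiction.

**Selecting every sensitive position**

A *selection* specifies a letter $a$, a set of eligible positions and an order. It returns the first eligible $a$-position, or $\bot$ if there is none.

We run the following procedure for all shapes in parallel. Write $q_i$ for block $i$ of a position $q$, and $q_F$ for its blocks indexed by $F$. When a zone $i$ enters $R_t$, the procedure produces a set $F_i\subseteq[i-1]$ and a table $G_i$. The table predicts block $i$ from the blocks in $F_i$.

In layer $t$, consider each $j\in R_t\setminus R_{t-1}$. Choose a cheap pair $(\mu,j)$ and put $F_j=F_t(\mu,j)$. There are fewer than $W$ assignments $\zeta$ to the blocks in $F_j$. For each $\zeta$, make one selection with the letter $a_\mu$ and the order for that letter. A position $q$ is eligible if:

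- it has the prescribed bits $c_i$ for all $i<\min(j,r)$;
- $q_{F_j}=\zeta$;
- $q_i=G_i(q_{F_i})$ for all $i<j$ with $i\in R_{t-1}$.

If $j\le r$, let $G_j(\zeta)$ be block $j$ of the returned position, or the all-zero block if the answer is $\bot$.

**Lemma 5.** *This procedure returns every sensitive position.*

*Proof.* Let $p$ be sensitive, and consider a matching shape. We show by induction on $t$ that the selection for level $j$ with $\zeta=p_{F_j}$ returns a position that agrees with $p$ through block $j'=\min(j,r)$. For $j\le r$, this gives $G_j(p_{F_j})=p_j$. For $j=r+1$, it says that $p$ is returned.

The marker $\mu$ has depth at least $j'$. By Lemma 4(i), some $a_\mu$-position $q^*$ agrees with $p$ through block $j'$. It is eligible by the induction hypothesis.

Let $q$ be an eligible $a_\mu$-position that splits from $p$ no later than block $j'$. It cannot split at a bit $c_i$ or in a block of $F_j$. It cannot split in a block $i\in R_{t-1}$ either, because agreement on the earlier blocks gives $q_i=G_i(p_{F_i})=p_i$.

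So $q$ splits in a block $i\in S_\mu$, where $a_\mu\notin H_i$. By (7), $q$ comes after $p$. It also comes after $q^*$, which agrees with $p$ through that block. Thus $q$ is not selected. ∎

Let $X(y)$ be the set of returned positions. Blank one position outside $X(y)$. By Lemma 5, the label does not change. By induction on layers, no selection changes its answer, so $X(y)$ does not change either.

Repeating this step shows that $y$ has the same label as its restriction to $X(y)$. The answers to the $O(W\Lambda^{2\kappa})$ selections therefore determine the label.

**Realizing selections in the syntax builder**

Let $P_q$ contain the constant $1$ and the bits of $q$. Also include all indicators

$$\mathbf 1[\,q_F=\zeta\text{ and bit }s\text{ of }q\text{ equals }\delta\,].$$

Here we range over all shapes, all sets $F$ of zones with $\prod_{i\in F}n_i<W$, and all $\zeta$, $s$ and $\delta$. The dimension is $W\Lambda^{O(1)}$.

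For a given selection, let $\operatorname{viol}(q)$ count the bit conditions that $q$ violates, plus one if $q$ holds the wrong letter. This is a linear function of $[A_q\Vert P_q]$, whose coefficients are affine in the bits of the tables $G_i$. The order is given by an integer $\operatorname{rank}(q)\in[0,2^\Lambda)$, obtained by flipping fixed bits of $q$. This is also linear in the token. Use the score

$$s_q=-4\big(2^\Lambda\operatorname{viol}(q)+\operatorname{rank}(q)\big).$$

The scores are distinct multiples of $4$, so the best position receives weight at least $1-e^{-4}>0.98$. That position is the answer to the selection if it has no violations. Otherwise the answer is $\bot$.

Let the value consist of $A_q$ and the bits of $q$. Precision $b=O(\Lambda)$ bounds all scores, and keeps each noisy output within $1/4$ of the correct bit. The map $o\mapsto\mathrm{ReLU}(2o-\frac12)-\mathrm{ReLU}(2o-\frac32)$ recovers this bit exactly.

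The MLP then checks eligibility and writes the new tables to unused memory coordinates. In ARGMINN the MLP does not read the memory, so each layer also repeats all earlier heads. This costs a factor of at most $L$, and gives the MLP all previous answers. The last MLP sorts $X(y)$, runs an automaton for $K$, and writes the label to an unused coordinate.

These computations have Boolean circuits, and hence ReLU networks, of size $(W\Lambda)^{O(1)}$. The bandwidth is $O(W\Lambda^{2\kappa+2})=\ell^{1/\rho_0}(\log\ell)^{O(1)}$.

**The exponents agree**

By definition, $\rho(K,L)\le\rho_0$. A feasible solution of weight $\rho'<\rho_0$, for any template, would make (6) contradict the network just constructed. Hence $\rho(K,L)=\rho_0$. This is the minimum of finitely many rational linear programs, so it is either infinite, or rational and attained.

It is also computable. F2 decides whether $K$ is two-variable. The monomial decompositions can be found by enumeration, since equality of regular languages is decidable. Condition (1) amounts to two inclusions of regular languages, so $\mathcal T$ can be listed.

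Finally, if $K$ is not two-variable, use one selection for each pair of a position and a letter, with all $\Lambda$ bits prescribed. This reads the entire input with bandwidth $\ell(\log\ell)^{O(1)}$. The proof of Theorem 1 is complete. ∎

### A.4 Proof of Corollary 1.1

The players simulate a selection by each broadcasting their first eligible position with the required letter. This gives the upper bound in $L$ rounds. Both reductions in Section A.2 apply directly to protocols and use a constant number of players, which gives the lower bound. ∎

### A.5 Proof of Theorem 2

For two-variable $K$, Lemma 1 gives $\alpha\le1/L$. It also gives $\rho_0=\infty$ when $L>2\kappa+1$. The grammar $\Sigma^*$ has no templates, so it has $\alpha=0$. Any first-order grammar that is not two-variable, such as $(ab)^*$, has $\alpha=1$.

Let $L=1$. If some program is feasible, then $x\in H_j$ for some zone $j$. Set $\tau=1$ on all zones and put weight $1$ on zone $j$ alone. This is feasible, so $\rho\in\{1,\infty\}$.

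It remains to realize every rational $\rho\ge L$ for $L\ge2$.

**Delimiters**

Call a letter a *delimiter* if every word of $K$ contains it exactly once. A delimiter belongs to no $H_j$, because the letters of $f_j$ can be repeated.

Suppose that (2) is feasible and that a zone $j$ has $\tau(j)\ge2$. A marker $\mu$ of depth at least $j$ either has its letter in $H_j$, or sees $j$. In the second case $I(\mu,j)$ is nonempty, so its letter is in an earlier $H_i$. In both cases the letter is not a delimiter. Therefore

$$\text{if }\tau(j)\ge2,\text{ the part of (1) from }f_j\text{ to }g_j\text{ contains no delimiter.} \tag{8}$$

**Two layers**

**Lemma 6.** *The grammar (3) has $\rho(K_{\mathcal E},2)=1+\rho^*$.*

*Proof.* For the upper bound, take $r=s+1$, $x=c$, $\beta=0$, and $u_0,v_0$ empty. For $j\le s$, take $H_j=E_j$, $u_j=\#_j$, $v_j=\#_j'$ and $\tau(j)=1$. Take $H_r=\{c\}$, $u_r=a_1$, $v_r=a_2\cdots a_n$ and $\tau(r)=2$.

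The constraints of (2) are $\lambda_r\ge1$ and $\sum_{j:\,a_i\in E_j}\lambda_j\ge1$ for every $i$. The optimum is $1+\rho^*$.

For the lower bound, take any template, schedule and feasible $\lambda$. Consider the word (1) with $\xi=\beta$ and all zones empty. The delimiters $\#_j,\#_j'$ cut it into outer stretches, each of the form $E_k^*$, and one central stretch. Any word over $H_i$ can be inserted at the site of $f_i$. So each $H_i$ is contained either in some $E_k$ or in $\{c\}$.

The constraint for level $r+1$ puts weight at least $1$ on zones that contain $x$ and have $\tau\ge2$. Let $j$ be such a zone. By (8), the sites of $f_j$, $x$ and $g_j$ lie in one stretch.

If that stretch were of the form $E_k^*$, then $x\in E_k$. Changing $\xi$ would then keep the word in $K_{\mathcal E}$, contrary to (1). So the stretch is the central one, $x=c$, and $H_j=\{c\}$.

Deleting a $c$ preserves membership, so $\beta=0$. Inserting $x$ destroys membership, so its site is strictly inside the cluster $a_1\cdots a_n$. The sites of $f_j$ and $g_j$ accept a $c$, so they lie outside the cluster, one on each side.

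Every letter $a_i$ of the cluster is therefore a marker of depth at least $j$, and it sees $j$. Its constraint puts weight at least $1$ on zones containing $a_i$. Each such zone has its alphabet inside some $E_k$, so these zones have total weight at least $\rho^*$. None of them contains $c$. The total weight is thus at least $1+\rho^*$. ∎

**Adding a layer**

**Lemma 7.** *Let $K\subseteq\Sigma^*$, and let $K'=\Sigma^*\,\langle\,K\,\rangle\,\Sigma^*$, where the two brackets are new letters. Then $\rho(K',L+1)=1+\rho(K,L)$.*

*Proof.* Take a template, schedule and feasible solution for $K$. Enclose the template in the brackets. Add an outermost zone with alphabet $\Sigma$, weight $1$ and time $1$, and increase all old times by one.

The brackets see only the new zone, so they impose no constraints. No old marker sees the new zone, so it satisfies every constraint for a level whose time is now $2$. The constraints for later times are the old constraints. This proves "$\le$".

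Conversely, take a template, schedule $\tau'$ and feasible solution for $K'$ at depth $L+1$. Let $j$ be the first level with $\tau'(j)\ge2$. By Lemma 1, some zone has time $2$, so $j$ is a zone. Some marker sees $j$, so the zones before $j$ have total weight at least $1$.

By (8), the part from $f_j$ to $g_j$ contains no bracket. It lies between the brackets, since otherwise $\xi$ would not affect membership. Empty the zones before $j$, and keep only what lies between the brackets. This gives a template for $K$ with zones $j,\dots,r$.

Give this template the schedule $\tau=\max(\tau'-1,1)$. A constraint now arises only for a level with $\tau'\ge3$. The old constraint for that level uses only zones with $\tau'\ge2$. All of these zones were kept, and their times decreased by exactly one. The remaining weights are therefore feasible, which proves "$\ge$". ∎

**Conclusion**

Let the sets $E_j$ be all the $k$-element subsets of $\{a_1,\dots,a_n\}$, where $n\ge2$ and $1\le k\le n$. Summing the covering constraints gives $\rho^*\ge n/k$, and uniform weights attain this bound.

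Starting from (3), apply Lemma 7 a total of $L-2$ times. The resulting grammar is an unambiguous monomial, so it is two-variable by F2. By Lemmas 6 and 7, its exponent at depth $L$ is

$$\alpha=\frac1{L-1+n/k}.$$

As $n/k$ ranges over the rationals that are at least $1$, this takes every rational value in $(0,1/L]$. ∎
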